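# When Does a Larger Budget Improve the Fit of Ridge Fréchet Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fréchet ridge selection operator (FRiSO) selects predictors by dividing a budget among inverse ridge penalties. It must spend the whole budget, which is harmless in linear regression, where a larger budget never worsens the fit. We determine all response spaces for which this remains true. They are the Hilbert spaces and the closed intervals. For uncorrelated predictors the answer is a larger class of convex sets, which contains the Wasserstein space but not the cone of covariance matrices. We also show that the generalized $R^2$ is always nonnegative exactly for convex subsets of Hilbert spaces, and is monotone over nested models exactly for Hilbert spaces. Whenever a larger budget can worsen the fit, FRiSO can be led to give all but a bounded part of its budget to pure noise. The smallest possible $R^2$ with at most $p$ predictors is $-(4+o(1))p$, and phylogenetic trees attain this order.

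**Key words:** Coefficient of determination, Convex cones, Metric space valued data, Ridge regression, Variable selection, Wasserstein space.

## 1 Introduction

### 1.1 Background and Motivation

Model selection in linear regression rests on the fact that a less constrained model fits the training data at least as well. Global Fréchet regression (Petersen and Müller 2019) extends linear regression to responses in a metric space, and several selection tools have been carried over with it. Tucker, Wu and Müller (2023) extended the ridge selection operator of Wu (2021) in this way. In the linear case the inverse ridge penalties satisfy $\sum_j\lambda_j\le\tau$, and they note that equality holds at the optimum. Their FRiSO imposes $\sum_j\lambda_j=\tau$ in every metric space, and the algorithm of Coulter et al. (2024) is built on this equality.

A Fréchet regression fit is a weighted Fréchet mean, however, and is not defined by minimizing the training error. This raises the question studied here: for which response spaces is it always harmless to spend the whole budget?

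The closest earlier work concerns the generalized $R^2$. Steyer, Stöcker and Greven (2023) note that it lies in $[0,1]$ when the fit is estimated over a class containing the constants, an argument that needs the fit to minimize the training error. Xu et al. (2026) screen predictors by increments of $R^2$. They observe that the population version is nonnegative and monotone if all models being compared are correctly specified. Song et al. (2026) use a different coefficient, which is nonnegative by construction. We know of no earlier characterization of the spaces in which these properties hold in samples, or of those in which the budget constraint binds.

Section 2 treats convex response spaces. Section 3 gives the characterization and its consequence for variable selection. Section 4 shows that failures occur under correctly specified models and determines their largest size. Examples follow in Section 5 and remarks in Section 6. Proofs are in the appendix.

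### 1.2 Preliminaries

Throughout, $(\Omega,d)$ is a complete metric space in which every finite sum $\sum_k w_kd^2(y_k,\cdot)$ with real weights and $\sum_kw_k=1$ attains its minimum. This holds for proper metric spaces and for closed convex subsets of Hilbert spaces. Ties may be broken by any rule.

A data set is a finite list $\{(x_i,Y_i):i=1,\dots,n\}$ in $\mathbb R^p\times\Omega$ whose predictors have a nonsingular sample covariance matrix $\widehat\Sigma$. We center the predictors. With $\Lambda=\operatorname{diag}(\lambda)$, the ridge weights, fitted values and training error are

$$H_{ik}=\frac1n\{1+x_i^T(\widehat\Sigma+\Lambda^{-1})^{-1}x_k\},\qquad \widehat Y_i=\arg\min_{\omega\in\Omega}\sum_kH_{ik}d^2(Y_k,\omega),\qquad f(\lambda)=\frac1n\sum_id^2(Y_i,\widehat Y_i).$$

For $\Theta=\operatorname{diag}\{\sqrt{\lambda_j/(1+\lambda_j)}\}$ we have

$$(\widehat\Sigma+\Lambda^{-1})^{-1}=\Theta(\Theta\widehat\Sigma\Theta+I-\Theta^2)^{-1}\Theta,\tag{1}$$

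so the weights extend continuously to $\lambda\in[0,\infty]^p$. Let $\lambda^{\mathcal A}$ equal $\infty$ on $\mathcal A$ and $0$ elsewhere. It gives the global Fréchet regression on the predictors in $\mathcal A$, whose generalized $R^2$ is $1-f(\lambda^{\mathcal A})/f(0)$.

Write $|\lambda|=\sum_j\lambda_j$. FRiSO minimizes $f$ subject to $|\lambda|=\tau$, with optimal value

$$V(\tau)=\inf\{f(\lambda):\lambda\ge0,\ |\lambda|=\tau\}.$$

The constraints $|\lambda|=\tau$ and $|\lambda|\le\tau$ give the same value for all $\tau$ exactly when $V$ is nonincreasing. A strong form of failure is

$$\inf_{\lambda\in[0,\infty)^p}f(\lambda)<\liminf_{|\lambda|\to\infty}f(\lambda).\tag{2}$$

Property (2) is unaffected by standardizing the predictors. We will use the following bound several times.

**Lemma 1.** *If $\sum_kw_k=1$ and $\omega$ minimizes $\sum_kw_kd^2(y_k,\cdot)$, then $d(\omega,o)\le2\sum_k|w_k|\,d(y_k,o)$ for every $o\in\Omega$.*

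## 2 Ridge Regression in Convex Response Spaces

### 2.1 Linear Regression

Let the responses lie in a real Hilbert space $\mathcal H$. For $B=(b_1,\dots,b_p)\in\mathcal H^p$, write $x^TB=\sum_jx_jb_j$ and $\|B\|_\Sigma^2=\sum_{j,k}\Sigma_{jk}\langle b_j,b_k\rangle$. Let $B$ be the least squares coefficient. For finite $\lambda$, the ridge coefficient $B_\lambda$ is the unique solution of

$$B_\lambda=\Lambda\widehat\Sigma(B-B_\lambda).\tag{3}$$

Equivalently,

$$\widehat\Sigma^{1/2}(B-B_\lambda)=(I+M_\lambda)^{-1}\widehat\Sigma^{1/2}B,\qquad M_\lambda=\widehat\Sigma^{1/2}\Lambda\widehat\Sigma^{1/2}.\tag{4}$$

Hence $\|B_\lambda\|_{\widehat\Sigma}$ and $\|B-B_\lambda\|_{\widehat\Sigma}$ are both at most $\|B\|_{\widehat\Sigma}$, and $\|B-B_{s\lambda}\|_{\widehat\Sigma}$ is nonincreasing in $s\ge0$. The training error is $f_{LS}+\|B-B_\lambda\|^2_{\widehat\Sigma}$, where $f_{LS}$ is the least squares error. So $V$ is nonincreasing.

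### 2.2 Projection and Acute Sets

Now let $\Omega=C$ be a closed convex subset of $\mathcal H$, with metric projection $P$. Expanding the square gives $\widehat Y_i=P(\bar Y+x_i^TB_\lambda)$, as is familiar for distributional responses (Petersen and Müller 2019; Coulter et al. 2024). For $y\in C$, the gain from projecting $z$ is

$$g_y(z)=\|y-z\|^2-\|y-Pz\|^2\ \ge\ \|z-Pz\|^2.\tag{5}$$

This function is locally Lipschitz, zero on $C$, and positive off $C$. We have $f(\lambda)=F(B_\lambda)$, where

$$F(B')=f_{LS}+\|B-B'\|_{\widehat\Sigma}^2-\frac1n\sum_ig_{Y_i}(\bar Y+x_i^TB').\tag{6}$$

**Definition 1.** *The set $C$ is acute if $s\mapsto g_y(o+sv)$ is nondecreasing on $[0,\infty)$ for all $o,y\in C$ and $v\in\mathcal H$.*

A component $v'$ of $v$ orthogonal to $C-C$ only adds $s^2\|v'\|^2$. The definition therefore does not depend on the ambient space, and we may take $\mathcal H$ to be the closed affine hull of $C$. The next result explains the name.

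**Proposition 1.**

*(a) The closure of an increasing union of a sequence of acute sets is acute.*

*(b) A polyhedron with nonempty interior in $\mathbb R^D$ is acute if and only if the outer normals of any two distinct intersecting facets have nonpositive inner product.*

*(c) A closed convex cone with nonempty interior in $\mathbb R^D$ is acute if and only if it is such a polyhedron.*

The polyhedra in (b), whose dihedral angles are at most $\pi/2$, go back to Coxeter (1934). The pointed cones among them are those that Isac and Németh (1986) characterized by a different property, that $P$ preserves the cone order.

## 3 Characterization of the Response Spaces

### 3.1 Main Result

We consider four properties of $\Omega$, each required for all $n$ and $p$.

**[P1]** The generalized $R^2$ is nonnegative: $f(\infty,\dots,\infty)\le f(0)$ for every data set.

**[P2]** $V$ is nonincreasing for every data set with diagonal $\widehat\Sigma$.

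**[P3]** $V$ is nonincreasing for every data set.

**[P4]** Adding predictors never lowers $R^2$: $f(\lambda^{\mathcal A'})\le f(\lambda^{\mathcal A})$ for every data set and all $\mathcal A\subseteq\mathcal A'$.

**Theorem 1.** *Up to isometry,*

*(a) [P1] holds if and only if $\Omega$ is a closed convex subset of a Hilbert space;*

*(b) [P2] holds if and only if $\Omega$ is an acute set;*

*(c) [P3] holds if and only if $\Omega$ is a Hilbert space or a closed, possibly unbounded, interval;*

*(d) [P4] holds if and only if $\Omega$ is a Hilbert space.*

*Failures of [P1] and [P2] occur with one predictor, and failures of [P3] and [P4] with at most two. For [P2] and [P3] the data can be chosen to satisfy (2).*

No smoothness, curvature bound or existence of geodesics is assumed. Two constructions drive the proof. The first recovers a linear structure from regressions on a single predictor.

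**Lemma 2.** *If $\Omega$ is not isometric to a closed convex subset of a Hilbert space, there are a data set with $p=1$ and an $\varepsilon>0$ such that $f(\lambda)\ge f(0)+\varepsilon$ for all sufficiently large $\lambda$, including $\lambda=\infty$.*

The second isolates a single gain term in (6).

**Lemma 3.** *Let $E\subseteq\mathcal H$ be a finite-dimensional affine subspace, let $o$ be interior to $C\cap E$ relative to $E$, and let $y\in C\cap E$. Fix $x_*\in\mathbb R^p$, a positive definite $\Sigma$, and $B\in\mathcal H^p$ with components parallel to $E$. There is an $\eta>0$ such that, for all large $n\equiv1\pmod{2p}$, some data set of size $n$ in $C$ has covariance $\eta\Sigma$, least squares coefficient $B$, and*

$$f(\lambda)=f_{LS}+\eta\|B-B_\lambda\|_\Sigma^2-\frac1ng_y(o+x_*^TB_\lambda)\quad\text{for all }\lambda\in[0,\infty]^p.\tag{7}$$

*The same $\eta$ and $n$ can be used for all such $B$ in a bounded set.*

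### 3.2 Consequence for Variable Selection

When further budget harms the informative predictors, the equality constraint sends it elsewhere.

**Theorem 2.** *Suppose $\Omega$ is isometric neither to a Hilbert space nor to a closed interval. Then there are a finitely supported pair $(X,Y)$, with $X$ of dimension at most two and not independent of $Y$, and a constant $L$ with the following property. Let $Z$ be any bounded random vector with nonsingular covariance, independent of $(X,Y)$. Apply FRiSO to an i.i.d. sample from $((X,Z),Y)$. Almost surely, for all large $n$ and all $\tau$, every solution gives a total budget of at most $L$ to $X$.*

For any $\tau_n\to\infty$, the fraction of the budget given to pure noise thus tends to one. The global Fréchet model is misspecified for these distributions, so they lie outside the consistency theorem of Tucker, Wu and Müller (2023).

## 4 Curved Response Spaces

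### 4.1 Correctly Specified Models

The constructions above use observations of high leverage. On a curved manifold, high leverage, negative weights and misspecification are all unnecessary.

**Theorem 3.** *Let $\Omega$ be a complete connected Riemannian manifold with a nonzero sectional curvature at $o$. Let $X$ be a standardized scalar predictor with finite support of at least three points. There is a response $Y$, supported arbitrarily close to $o$, such that the conditional Fréchet mean and the population global Fréchet regression both equal $o$ on the support of $X$, and for i.i.d. samples*

$$\liminf_{n\to\infty}\Pr\{f(\lambda)>f(0)\}>0\quad\text{for every }\lambda\in(0,\infty].$$

For small $\lambda$, all weights are positive with probability tending to one. For $\lambda=\infty$, the theorem says that the sample $R^2$ is negative with nonvanishing probability.

### 4.2 Size of the Effect

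**Theorem 4.** *Let the predictors be standardized and put $K=\min(4p,|\lambda|)$.*

*(a) For every response space and data set, $f(\lambda)\le(1+\sqrt{4+K})^2f(0)$.*

*(b) Let $p=q^2$ with $q\to\infty$ through the primes, and let $\lambda=(1,\dots,1)$ or $(\infty,\dots,\infty)$. There are data sets in finite metric spaces with $f(\lambda)/f(0)\ge(1-o(1))K$. There are data sets in the tree spaces of Billera, Holmes and Vogtmann (2001), with a growing number of leaves, for which $f(\lambda)/f(0)\ge(1/16-o(1))K$.*

The ratio of consecutive primes tends to one. Hence the infimum of $R^2$ over all spaces and all data sets with at most $p$ predictors is $-(4+o(1))p$.

## 5 Illustrations

### 5.1 Common Response Spaces

Table 1: Classification of response spaces. Matrices have size at least two.

| Response space | [P1] | [P2] | [P3] | [P4] |
|---|---|---|---|---|
| $\mathbb R^D$; $L^2$; positive definite matrices, log-Euclidean metric | yes | yes | yes | yes |
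| $[0,1]$; $[0,\infty)$ | yes | yes | yes | no |
| Univariate distributions, Wasserstein metric; positive definite matrices, Cholesky metric (completed) | yes | yes | no | no |
| Positive semidefinite matrices, Frobenius or symmetric square root metric; graph Laplacians on at least four nodes, Frobenius metric | yes | no | no | no |
| Spheres; phylogenetic trees | no | no | no | no |

The third and fourth rows follow from Proposition 1.

- Quantile functions that are constant on the dyadic intervals of a given level form a polyhedron with normals $e_k-e_{k+1}$. Bounds on the support add $-e_1$ and the last basis vector. These polyhedra are acute and their union is dense in the Wasserstein space.
- Cholesky factors with nonnegative diagonal form a polyhedron with orthogonal normals.
- Under either metric in the fourth row, the semidefinite matrices are isometric to the semidefinite cone, which is not polyhedral.
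- For Laplacians on $M$ nodes, put $c_i=e_i-\mathbf 1/M$. The facet on which edge $\{i,j\}$ is absent has normal $c_ic_j^T+c_jc_i^T$. Two disjoint edges give the inner product $4/M^2>0$.

The third and fifth rows contain all three response types studied by Tucker, Wu and Müller (2023). None of them has [P3].

### 5.2 Two Examples with Four Observations

**Example 5.2.1.** Glue three half-lines at a point $m$, and let $a,b$ lie at distance one from $m$ on two of them. Take the data $(1,a),(1,b),(0,m),(-2,m)$. The Fréchet mean and the global fits at $1$ and $0$ equal $m$. The fit at $-2$ lies at distance $1/6$ along the third half-line. Thus $R^2=-1/72$.

**Example 5.2.2.** In the Wasserstein space take $Y_i=N(0,\sigma_i^2)$ with $\sigma=(0,0,0,20)$, and the predictor $(-3,-1,1,3)$. The fitted standard deviations are $(0,2,8,14)$, with residual sum of squares $104$. Adding the predictor $(0,1,0,0)$ changes them to $(0,0,60/7,100/7)$. The residual sum of squares rises to $5200/49>106$.

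## 6 Concluding Remarks

Four monotonicity properties that all hold in linear regression single out four strictly nested classes of metric spaces. Outside Hilbert spaces and intervals, the equality and inequality versions of FRiSO are different procedures, and a large $\widehat\lambda_j$ can reflect surplus budget. A computed value of $V$ that rises or levels off along the solution path is therefore worth inspecting.

Our results concern worst cases and specific sampling models, and they do not say how often large effects arise in applications. For convex sets other than polyhedra and finite-dimensional cones, a description of acuteness more explicit than Definition 1 would be of interest.

## Appendix

**Proof of Lemma 1.** Put $D=d(\omega,o)$ and $r_k=d(y_k,o)$. The triangle inequality gives $|d^2(y_k,\omega)-r_k^2-D^2|\le2Dr_k$. Therefore

$$0\ge\sum_kw_k\{d^2(y_k,\omega)-r_k^2\}\ge D^2-2D\sum_k|w_k|r_k.\qquad\square$$

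**Proof of Proposition 1.** For (a), let $P_k$ project onto the $k$th set. By (5), $\|P_kz-Pz\|^2\le\|z-P_kz\|^2-\|z-Pz\|^2\to0$. Monotonicity passes to the limit for $o,y$ in the union, and then by continuity to all $o,y\in C$.

*Necessity in (b) and (c).* Let $C$ be an acute cone with nonempty interior and polar cone $C^\circ$. By Moreau's decomposition, $Q=I-P$ is the projection onto $C^\circ$ and $Pz\perp Qz$. Hence $g_y(z)=\|Qz\|^2-2\langle y,Qz\rangle$. Replacing $y$ by large multiples of itself shows that $s\mapsto\langle y,Q(o+sv)\rangle$ is nonincreasing for all $o,y\in C$.

Let $e$ be a unit vector on an extreme ray of $C^\circ$. For $o\in C$ and $0\le s<1$, put $z_s=(1-s)o+se$. Since $Qe=e$, monotonicity gives $e-Qz_s\in C^\circ$. Extremality then gives $Qz_s=\theta_se$, and $\theta_s>0$ for $s$ near one. For such $s$, the vector $Pz_s=z_s-\theta_se$ is orthogonal to $e$, so it equals $(1-s)(o-\langle o,e\rangle e)$. Thus $o-\langle o,e\rangle e\in C$ for every $o\in C$.

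For another extreme unit vector $e'$, it follows that $e'-\langle e,e'\rangle e\in C^\circ$. If $\langle e,e'\rangle>0$, this contradicts the extremality of $e'$. So the extreme unit vectors have pairwise nonpositive inner products, and there are only finitely many. They generate the pointed cone $C^\circ$, which proves necessity in (c). By (a), tangent cones of acute sets are acute, which gives necessity in (b).

*Sufficiency.* Let $C$ be a polyhedron as in (b), and let $z=o+sv$. The half-line $s\ge0$ splits into finitely many intervals, on each of which $Pz$ lies in the relative interior of one face. Fix such an interval and put the origin in that face. Let $\Pi$ be the orthogonal projection onto the span of the outer normals $e_k$ of the facets containing the face. Then $Pz=z-\Pi z$ and $g_y(z)=\|\Pi(z-y)\|^2-\|\Pi y\|^2$, so

$$\frac s2\frac d{ds}g_y(z)=\|\Pi z\|^2-\langle\Pi z,y+o\rangle+\langle\Pi y,o\rangle\ge\langle\Pi y,o\rangle.$$

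The inequality holds because $\Pi z$ is an outer normal to $C$ along the face.

Write $\Pi y=a^+-a^-$, where $a^+$ and $a^-$ are nonnegative combinations of disjoint sets of the $e_k$. Since $\langle e_k,y\rangle\le0$,

$$\|a^+\|^2=\langle a^+,y\rangle+\langle a^+,a^-\rangle\le0.$$

This is the usual sign argument for root systems. It gives $\langle\Pi y,o\rangle=-\langle a^-,o\rangle\ge0$, so the continuous function $g_y(o+sv)$ is nondecreasing. □

**Proof of Lemma 2.** For $a,b\in\Omega$, choose a minimizer $m$ of $d^2(a,\cdot)+d^2(b,\cdot)$ and put

$$G(\omega)=\tfrac12d^2(a,\omega)+\tfrac12d^2(b,\omega)-d^2(m,\omega).$$

*Step 1: some $G$ is nonconstant.* This is a variant of the classical four-point characterizations of Euclidean spaces (see Blumenthal 1953), and we include the argument. Suppose every $G$ is constant. Fix $o\in\Omega$ and define

$$k(y,\omega)=\tfrac12\{d^2(y,o)+d^2(\omega,o)-d^2(y,\omega)\},\qquad\phi(y)=k(y,\cdot).$$

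The rule $\langle\phi(y),\phi(y')\rangle=k(y,y')$ defines a symmetric bilinear form on the span of these functions. Its quadratic form takes the value $d^2(y,y')$ at $\phi(y)-\phi(y')$.

Constancy of $G$ means that $\phi(m)=\{\phi(a)+\phi(b)\}/2$. So $\phi(\Omega)$ is closed under dyadic convex combinations, and it contains $\phi(o)=0$. Separating positive and negative coefficients, every linear combination with dyadic coefficients has the form $2^r\{\phi(y)-\phi(y')\}$. The quadratic form is nonnegative on these combinations, and by continuity in the coefficients on the whole span.

Factoring out null vectors and completing gives an isometric embedding of $\Omega$ into a Hilbert space. The image is complete and contains midpoints, so it is closed and convex. This contradicts the hypothesis.

*Step 2: the data.* Choose $a,b,m,\omega_0$ with $G(\omega_0)\ne G(m)$. For an integer $T\ge2$, let $N=T^2$. Take $N$ copies each of $(1,a)$ and $(1,b)$, $2N$ copies of $(-1,m)$, and one copy each of $(T,m)$ and $(-T,m)$. Then $n=4N+2$ and $\sum_ix_i^2=6N$. With $t=\lambda\widehat\Sigma/(1+\lambda\widehat\Sigma)\in[0,1]$, the fit at $x$ minimizes

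$$\Phi_c=d^2(m,\cdot)+cG,\qquad c=\frac{2N}n+\frac{tx}3.$$

If $x=\pm1$ or $t=0$, then $0\le c\le5/6$, and the choice of $m$ gives

$$\Phi_c(\omega)-\Phi_c(m)\ge d^2(m,\omega)/6.\tag{8}$$

In these cases the fit is $m$.

For $t\ge1/2$, we have $c\ge T/6$ at $x=T$ and $c\le1/2-T/6$ at $x=-T$. Fix $T$ so large that at one of these two points, say $x^\dagger$, we have $\Phi_c(\omega_0)\le\Phi_c(m)-2$ for all $t\in[1/2,1]$. Since $c$ is bounded, there is a $\delta>0$ such that, at $x^\dagger$ and for all these $t$,

$$\Phi_c(\omega)\ge\min\Phi_c+1\quad\text{whenever }d(\omega,m)\le\delta.\tag{9}$$

The fit at $x^\dagger$ is thus farther than $\delta$ from its response $m$. Hence $f(\lambda)\ge f(0)+\delta^2/n$ for $t\ge1/2$. □

**Proof of Lemma 3.** Let $n=2pN+1$ and $\tilde x=-x_*/(n-1)$, and put

$$S=\frac{n\eta\Sigma-x_*x_*^T}{n-1}-\tilde x\tilde x^T.$$

Then $S\to\eta\Sigma$, so $S$ is positive definite for large $n$. Let the last observation be $(x_*,y)$. Let the other predictor values consist of $N$ copies of each point $\tilde x\pm\sqrt p\,S^{1/2}e_j$. The full design has mean zero and covariance $\eta\Sigma$.

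Put $r=y-o-x_*^TB$, and for $i<n$ define

$$Y_i=o+x_i^TB+\alpha_ir,\qquad\alpha_i=-\frac{1+(x_*-\tilde x)^TS^{-1}(x_i-\tilde x)}{n-1}.$$

Then $\sum_{i<n}\alpha_i=-1$ and $\sum_{i<n}\alpha_ix_i=-x_*$. So $\bar Y=o$ and the least squares coefficient is $B$.

We have $\max_i|\alpha_i|=O(1/n)$. Also, for $i<n$ and all $\lambda$,

$$\|x_i^TB_\lambda\|\le(x_i^T\Sigma^{-1}x_i)^{1/2}\|B\|_\Sigma=\{\sqrt{p\eta}+o(1)\}\|B\|_\Sigma.$$

Choose $\eta$ small and then $n$ large. All responses $Y_i$ and all points $o+x_i^TB_\lambda$ with $i<n$ then lie in $C\cap E$. Their gains vanish, and (6) becomes (7). The estimates are uniform for bounded $B$. □

**Proof of Theorem 1.** By Lemma 2, all four properties fail in the stated manner unless $\Omega$ is a closed convex set $C$. We assume that it is, and that $\mathcal H$ is its closed affine hull.

*Part (a).* By (4), (5) and (6), $f(\lambda)\le f_{LS}+\|B\|^2_{\widehat\Sigma}=f(0)$ for all $\lambda$. The inequality is strict if $B\ne0$ and all $\lambda_j$ are positive and finite.

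*Sufficiency in (b), (c) and (d).* Hilbert spaces have [P3] by Section 2.1, and [P4] by the least squares property. Intervals are acute by Proposition 1. It remains to show that $V$ is nonincreasing when $C$ is acute and either $\widehat\Sigma$ is diagonal or $\dim\mathcal H=1$.

If $B=0$, then $f$ is constant. Otherwise fix $\tau>0$, and let $\lambda$ minimize the continuous function $f$ over $|\lambda|\le\tau$. By part (a), $f(\lambda)<f(0)$, so $B_\lambda\ne0$.

Put $U(s)=\widehat\Sigma(B-sB_\lambda)$, with components $u_j(s)$, and $u_j=u_j(1)$. By (3), the components of $B_\lambda$ are $\lambda_ju_j$. Therefore

$$\frac d{ds}\Big|_{s=1}\|B-sB_\lambda\|^2_{\widehat\Sigma}=-2\sum_j\lambda_j\|u_j\|^2<0.$$

By acuteness, the gains in $F(sB_\lambda)$ are nondecreasing in $s$. Hence $F(sB_\lambda)<f(\lambda)$ for $s$ slightly larger than one.

Next we show that $sB_\lambda$ is itself a ridge coefficient. If $\lambda_ju_j=0$, put $\lambda_j(s)=0$. Otherwise, under either of our two hypotheses, $u_j(s)=\theta_j(s)u_j$ for a scalar $\theta_j(s)$ tending to one as $s\to1$. In that case put $\lambda_j(s)=s\lambda_j/\theta_j(s)$. Then (3) gives $sB_\lambda=B_{\lambda(s)}$, and $\lim_{s\to1}|\lambda(s)|\le|\lambda|$. If $|\lambda|<\tau$, this contradicts optimality. So the minimum over $|\lambda|\le\tau$ equals $V(\tau)$, and $V$ is nonincreasing.

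*Necessity in (b).* Suppose $g_y(o+s_1v)>g_y(o+s_2v)$ for some $0\le s_1<s_2$. This persists under small changes of $o$ and $v$. We may therefore assume that $v$ is parallel to the affine hull $E$ of finitely many points of $C$, among them $o$ and $y$. We then move $o$ slightly into the relative interior of their convex hull.

The locally Lipschitz function $h(s)=g_y(o+sv)$ has $h'(s_*)<0$ at some $s_*>0$. Apply Lemma 3 with $p=1$, $\Sigma=1$, $B=v$ and $x_*=s_*$. In terms of $t=\eta\lambda/(1+\eta\lambda)$,

$$f=f_{LS}+\eta\|v\|^2(1-t)^2-h(ts_*)/n.$$

The derivative at $t=1$ is positive, which gives (2).

*Necessity in (c).* Suppose $C\ne\mathcal H$ and $\dim\mathcal H\ge2$. Some line through two points of $C$ is not contained in $C$. Together with a third point of $C$ off this line, it spans a plane $E\not\subseteq C$ in which $C\cap E$ has nonempty interior.

Fix $y\in C\cap E$. The restriction of $g_y$ to $E$ is locally Lipschitz and nonconstant. By Rademacher's theorem, it has a nonzero gradient $w$ at some $z\in E$. Choose $o$ interior to $C\cap E$ such that $v=z-o$ and $w$ are linearly independent.

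Choose an orthonormal basis $B=(b_1,b_2)$ of the directions of $E$ such that the coordinates $x_{*j}=\langle v,b_j\rangle$ and $w_j=\langle w,b_j\rangle$ satisfy $x_{*1}w_1<0$ and $w_2\ne0$. Let $u_1=-\operatorname{sign}(w_1)$, and let $u_2$ be small with sign opposite to $w_2$. Then $\kappa_j=-u_jw_j>0$ for $j=1,2$, and $u^Tx_*>0$. With $u_\perp$ a nonzero vector orthogonal to $u$, the matrix

$$\Sigma=\frac{x_*x_*^T}{u^Tx_*}+u_\perp u_\perp^T$$

is positive definite and satisfies $\Sigma^{-1}x_*=u$.

Apply Lemma 3. Put $\nu_j=1/(\eta\lambda_j)$ and $D_\nu=\operatorname{diag}(\nu)$, so that $B-B_\lambda=(\Sigma+D_\nu)^{-1}D_\nu B$ for finite $\nu$. The functions

$$\beta(\nu)=\eta\|B-B_\lambda\|_\Sigma^2,\qquad\gamma(\nu)=g_y(o+x_*^TB_\lambda)-g_y(z)$$

are continuous on $[0,\infty]^2$ and do not depend on $n$. Since $b_1,b_2$ are orthonormal, as $\nu\to0$,

$$\beta(\nu)=\sum_ja_j\nu_j^2+O(|\nu|^3),\qquad\gamma(\nu)=\sum_j\kappa_j\nu_j+o(|\nu|),$$

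where $a_j=\eta(\Sigma^{-1})_{jj}>0$.

The $j$th equation of (3) holds whenever $\lambda_j<\infty$, and $b_j\ne0$. Hence $\beta(\nu)>0$ for $\nu\ne0$. With $\rho=\min(|\nu|,1)$, compactness now gives $\beta\ge c_1\rho^2$ and $|\gamma|\le c_2\rho$ for positive constants $c_1,c_2$.

By (7),

$$\Psi_n(\nu):=n^2\{f(\lambda)-f(\infty,\infty)\}=n^2\beta(\nu)-n\gamma(\nu).$$

This can be nonpositive only for $|\nu|=O(1/n)$. Moreover, $\Psi_n(\xi/n)\to\sum_j(a_j\xi_j^2-\kappa_j\xi_j)$ uniformly for bounded $\xi\ge0$.

Put $m_j=\kappa_j^2/(4a_j)>0$. At $\xi_j=\kappa_j/(2a_j)$, which corresponds to a finite $\lambda$, the limit is $-m_1-m_2$. The minimum of $\Psi_n$ over $\{\nu_1=0\}\cup\{\nu_2=0\}$ tends to the larger value $-\max(m_1,m_2)$. Every limit point of $\nu$ as $|\lambda|\to\infty$ lies in this union. So (2) holds for large $n$.

*Necessity in (d).* Suppose $C\ne\mathcal H$. Take a line $E\not\subseteq C$ through two points of $C$, an interior point $o$ of $C\cap E$, and a direction $v$ along which $E$ leaves $C$. The function $h(s)=g_o(o+sv)$ starts at zero and becomes positive, so $h'(s_*)>0$ at some $s_*>0$.

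Apply Lemma 3 with $y=o$, $\Sigma=I_2$, $x_*=(s_*,1)^T$ and $B=(v,-\delta v)$, using the same $\eta$ and $n$ for all $\delta\in[0,1]$. Then

$$f(\infty,\infty)-f(\infty,0)=\frac{h(s_*)-h(s_*-\delta)}n-\eta\delta^2\|v\|^2,$$

which is positive for small $\delta>0$. □

**Proof of Theorem 2.** If $\Omega$ is a convex subset of a Hilbert space, take the data set from the proof of Theorem 1(c). Otherwise take the one from Lemma 2. Let $(X,Y)$ have its empirical distribution, and let $n_0$ be its size and $f$ its training error. In the first case $B\ne0$, and in the second the law of $Y$ differs between $X=1$ and $X=-1$. So $Y$ is not independent of $X$.

Write $f_n(\lambda,\lambda')$ for the sample criterion, where $\lambda'$ is the allocation to $Z$. The objective defining the fit at $(x,z)$ is $\sum_yw_{n,y}d^2(y,\cdot)$, summed over the finitely many values of $Y$. Here $w_{n,y}$ is the ridge prediction of the indicator of $Y=y$.

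By (1), independence and the strong law, these weights converge almost surely to the corresponding weights at $(x,\lambda)$ for the original data set. The convergence is uniform in $\lambda$, $\lambda'$ and the bounded predictor values.

In the convex case the fit is $P(\sum_yw_{n,y}y)$, so $f_n(\lambda,\lambda')\to f(\lambda)$ uniformly, and $f$ satisfies (2).

In the other case, Lemma 1 confines all minimizers to a fixed ball, on which the objectives converge uniformly. By (8), the fits converge uniformly to $m$ when $x=\pm1$ or $\lambda=0$. By (9), the fits at $x^\dagger$ are eventually farther than $\delta$ from $m$ for all $t\ge1/2$. Thus $f_n(0,\lambda')\to f(0)$, while $f_n(\lambda,\lambda')\ge f(0)+\delta^2/n_0-o(1)$ for $t\ge1/2$, both uniformly.

In either case there are a finite $\lambda^0$ and an $L\ge|\lambda^0|$, not depending on $Z$, such that eventually

$$\sup_{\lambda'}f_n(\lambda^0,\lambda')<\inf_{|\lambda|>L,\ \lambda'}f_n(\lambda,\lambda').$$

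Any feasible allocation with $|\lambda|>L$ is then improved by giving $\lambda^0$ to $X$ and the rest to $Z$. □

**Proof of Theorem 3.** Let $\mathcal X$ be the support of $X$ and put $W=2+\max_{x\in\mathcal X}|x|$. For all $x\in\mathcal X$ and all $\lambda$, the total absolute weight is at most $W$ in the population. The same holds in the sample with probability tending to one.

Choose an arbitrarily small convex normal ball about $o$, of radius $r$, on which the Hessian of $d^2(y,\cdot)/2$ is within $1/(2W)$ of the identity for every $y$ in the ball. Place all responses within $r/(3W)$ of $o$. By Lemma 1, all minimizers lie inside the ball, where the objectives are uniformly strongly convex.

Let $e_1,\dots,e_D$ be an orthonormal basis at $o$ such that the plane of $e_1,e_2$ has curvature $\kappa\ne0$. Given $X=x$, let $Y$ be uniform on the points $\exp_o(\pm\epsilon_{x,l}e_l)$, $l=1,\dots,D$, with small $\epsilon_{x,l}>0$. The conditional and the global population objectives have zero gradient at $o$, so $o$ is their unique minimizer.

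Let $J(x)$ be the conditional mean of the Hessian of $d^2(Y,\cdot)/2$ at $o$. Put $A_0=EJ(X)$ and $A_1=E\{XJ(X)\}$. By the standard Jacobi field expansion, the $(e_1,e_1)$ entry of this Hessian for $Y=\exp_o(\pm\epsilon e_2)$ is $1-\kappa\epsilon^2/3+O(\epsilon^3)$. Varying $\epsilon_{x,2}$ at one nonzero $x$, we can therefore arrange that $A_1\ne0$.

Let $\zeta_n(x)$ be $\sqrt n$ times the average of $\log_oY_i$ over the observations with predictor value $x$. The vector $(\zeta_n(x))_{x\in\mathcal X}$ converges in law to a nondegenerate Gaussian vector $\zeta$. Put $t=\lambda/(1+\lambda)$, and let $E$ below average over $X$ only.

By Taylor expansion of the first-order condition, $\sqrt n\log_o$ of the fit at $x$ converges, jointly with $\zeta_n$, to

$$\xi_t(x)=(A_0+txA_1)^{-1}\left[E\zeta(X)+tx\,E\{X\zeta(X)\}\right].$$

A second-order expansion of the training error about $o$ then shows that $n\{f(\lambda)-f(0)\}$ converges in law to $q_t(\zeta)-q_0(\zeta)$, where

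$$q_t(\zeta)=E\left\{-2\langle\zeta(X),\xi_t(X)\rangle+\langle\xi_t(X),J(X)\xi_t(X)\rangle\right\}.$$

Since $\zeta$ has full support, it suffices to find one argument at which $q_t-q_0>0$.

As $A_0$ is positive definite and $A_1\ne0$ is symmetric, there are a unit vector $u$ and a number $a\ne0$ with $A_1u=aA_0u$. The matrices $A_0+txA_1$ are positive definite on $\mathcal X$, so $1+tax>0$ there. The function $\psi(x)=x/(1+tax)$ agrees with no affine function at three points. Hence there is a real function $\alpha$ with

$$E\alpha(X)=E\{X\alpha(X)\}=0,\qquad E\{\alpha(X)\psi(X)\}=-1.$$

At $\zeta(x)=\alpha(x)u+\delta xA_0u$ we get $\xi_0=0$ and $\xi_t(x)=\delta t\psi(x)u$. Thus $q_t-q_0=2\delta t+O(\delta^2)$, which is positive for small $\delta>0$. □

**Proof of Theorem 4.** (a) Let $r_i$ be the distance from $Y_i$ to a sample Fréchet mean. Lemma 1 gives $d(Y_i,\widehat Y_i)\le r_i+2\sum_k|H_{ik}|r_k$. Hence $f(\lambda)\le(1+2\|H\|_F)^2f(0)$, where $\|\cdot\|_F$ is the Frobenius norm.

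For finite $\lambda$, let $\mu_1,\dots,\mu_p$ be the eigenvalues of $M_\lambda$. They sum to $|\lambda|$, so

$$\|H\|_F^2=1+\sum_j\left(\frac{\mu_j}{1+\mu_j}\right)^2\le1+\sum_j\min(1,\mu_j/4)\le1+K/4.$$

This bound extends to infinite $\lambda$ by continuity of $H$.

(b) The design adapts the construction of mutually unbiased bases from nets by Wocjan and Beth (2005). Index the predictors by the points of the affine plane $\mathbb F_q^2$. For each line and each assignment of signs to its points, take one vector that equals $\pm\sqrt q$ on the line and zero elsewhere. There are $n=(q^2+q)2^q$ vectors, with mean zero and covariance $I$.

Thus $H_{ik}=(1+tx_i^Tx_k)/n$, with $t=1/2$ or $t=1$. In both cases $K=4t^2p$. Nonparallel lines meet in one point. So for each $i$, a fraction $q/\{2(q+1)\}$ of the indices $k$ lie on a nonparallel line and have $x_i^Tx_k=-q$. The total negative weight therefore satisfies

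$$h_i:=\sum_k\max(-H_{ik},0)\ge h:=\frac{q(tq-1)}{2(q+1)},\qquad h^2=(1/16-o(1))K.$$

*Finite spaces.* Put $D=4h$, which is at least $2$ for large $q$. Let $s_{ik}=1$ if $H_{ik}\ge0$, and $s_{ik}=-1$ otherwise. On the points $o,Y_1,\dots,Y_n,\omega_1,\dots,\omega_n$, define the distances between distinct points by

$$d(o,Y_k)=1,\quad d(o,\omega_i)=D,\quad d(Y_k,\omega_i)=D-s_{ik},\quad d(Y_k,Y_l)=d(\omega_i,\omega_j)=2.$$

The triangle inequalities hold because $D\ge2$.

The objective for the $i$th fit equals $1$ at $o$. At $Y_l$ it equals $4(1-H_{il})>1$, since $|H_{il}|\le(1+p)/n$. At $\omega_i$ it equals $1+D^2-2D(1+2h_i)<1$. So every fit is one of the $\omega_j$, and $f(\lambda)\ge(4h-1)^2$. On the other hand $0<f(0)\le1$.

*Trees.* We use the following facts from Billera, Holmes and Vogtmann (2001). The space of rooted trees is a proper Euclidean cone whose apex is the star tree. Interior edges correspond to clusters of leaves. The rays of two distinct clusters make an angle $\pi/2$ if the clusters are disjoint or nested, and an angle $\pi$ otherwise.

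Take the leaves $1,1',\dots,n,n'$. Let $Y_k$ have a single interior edge, of length one, with cluster $\{k,k'\}$. Then $0<f(0)\le1$.

At distance $s$ from the apex in direction $\xi$, the $i$th objective is

$$1+s^2-2sc_i(\xi),\qquad c_i(\xi)=\sum_kH_{ik}\cos\angle(Y_k,\xi).$$

Let $\xi_i$ be the direction of the cluster $\{k:H_{ik}<0\}$, which contains unprimed leaves only. Its angle with $Y_k$ is $\pi$ if $H_{ik}<0$ and $\pi/2$ otherwise. Hence $c_i(\xi_i)=h_i$.

Every minimizer lies at distance $\max_\xi c_i(\xi)\ge h$ from the apex. For large $q$ this gives $f(\lambda)\ge(h-1)^2$. □
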